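\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tS}{\tilde S}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tW}{\tilde W}
\newcommand{\tx}{\tilde x}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sharp Transferability of Hyper-Graph Neural Networks under Spectral Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
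\maketitle

\begin{abstract}
We determine the worst-case transferability error of neural networks between $\epsilon$-spectrally similar hypergraphs. Hayhoe, Riess, Preciado and Ribeiro stated the bound $CLf^L\epsilon+O(\epsilon^2)$ for networks with $L$ layers, $f$ features and $C$-integral Lipschitz filters. Their shift operators are matrices, so hypergraphs enter only through graph expansions. We treat the nonlinear hypergraph Laplacian itself. For filters of unit gain the error is at most $f^L\omega(\epsilon)$, for an explicit function $\omega(\epsilon)=\sqrt\epsilon\,(1+O(\epsilon^2))$. There is no factor $L$, no remainder, and no dependence on the size of the hypergraph or the order of the filters. This value is the exact supremum for every $\epsilon$, $L$ and $f$, even when hyperedges have at most three nodes. For matrices, and for changes of hyperedge weights, the rate is linear in $\epsilon$ and again free of the factor $L$. We also prove that the integral Lipschitz constant cannot take the place of the gain on hypergraphs, and that the earlier bound fails as stated for second-order filters.
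\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) process data on the nodes of a graph by alternating graph filters with pointwise nonlinearities. When interactions involve groups of nodes, the natural support for the data is a hypergraph. Many architectures replace the hypergraph by a graph, such as its clique expansion or line graph, and filter there \cite{feng,hayhoe}. This discards information, since different hypergraphs can share an expansion. The hypergraph also has an energy and a Laplacian of its own \cite{louis}. This Laplacian is nonlinear, and it underlies hypergraph diffusions, personalized PageRank and some neural architectures \cite{ameranis,takai,yadati}.

A network is transferable if it responds in nearly the same way on two similar supports. One line of work takes the second graph to be a perturbation of the first \cite{gama}. Another samples both from a common space or graphon \cite{levie,ruiz,maskey}. A third, introduced by Hayhoe, Riess, Preciado and Ribeiro \cite{hayhoe}, asks only that the two quadratic forms agree within a factor $1\pm\epsilon$. Under that hypothesis, Krishnagopal \cite{krishnagopal} recently proved non-asymptotic $O(\epsilon)$ bounds for polynomial filters, with a constant that depends on the filter coefficients and has one summand per layer.

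These last two results concern linear shift operators. Yet spectral similarity has a standard meaning for hypergraphs themselves \cite{soma}, and in that sense every hypergraph is similar to one of nearly linear size \cite{lee,jls}. We extend the main theorem of \cite{hayhoe} to this notion and find the exact worst-case error (Theorems~\ref{thm:main} and~\ref{thm:tight}). It is asymptotic to $\epsilon/2$ when all hyperedges have two nodes, and to $\sqrt\epsilon$ as soon as three nodes are allowed. In neither case do the errors of successive layers add up. The lower bound comes from an embedding result, by which hypergraphs can simulate any pair of squared seminorms with no loss in their similarity. To our knowledge, these are the first transferability bounds for networks built on the nonlinear Laplacian that assume only similarity of the energies.

We normalize filters by a quantity called the gain. For a first-order scalar filter it is the usual maximum of the frequency response. For higher orders it involves complex frequencies, so on graphs it is a stronger requirement than the one in \cite{hayhoe}. On hypergraphs it is forced: the least gain with which a response can be implemented equals the least Lipschitz constant with which it can be implemented (Theorem~\ref{thm:gain}).

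Several ingredients are classical. Square-root stability of a single strongly convex minimization is well known; see Attouch and Wets \cite{attouch}. Contractive realizations come from wave digital filters \cite{fettweis,vaidyanathan}, and our gain resembles the Lipschitz certificates of \cite{fazlyab}. Our norm on pairs of signals is modeled on the two-point Schwarz--Pick inequality. The lower bounds use convex interpolation, as in \cite{taylor}, and a discrete form of Dorronsoro's principle that a function of finite energy is nearly affine at most scales \cite{dorronsoro}.

\section{Preliminaries}

\subsection{Graph Neural Networks}

Throughout, $0<\epsilon<1$. Vectors and tuples of vectors carry the Euclidean norm, and matrices carry the operator norm. A \emph{graph shift operator} (GSO) is a symmetric positive semi-definite matrix $S$ supported on a graph. A graph filter is a polynomial $h(S)$, and $h$ is its \emph{frequency response}. The response is \emph{$C$-integral Lipschitz} on an interval of nonnegative frequencies if
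\[
\tfrac12(\lambda+\lambda')\,|h(\lambda)-h(\lambda')|\le C|\lambda-\lambda'|
\]
there. Two GSOs are \emph{$\epsilon$-spectrally similar} if $(1-\epsilon)S\preceq\tS\preceq(1+\epsilon)S$.

Consider a GNN $\Phi$ with $L$ layers, each an $f\times f$ bank of $C$-integral Lipschitz filters of unit norm followed by a $1$-Lipschitz nonlinearity. Theorem~1 of \cite{hayhoe} asserts that
\begin{equation}\label{eq:old}
\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP\le CLf^L\epsilon+O(\epsilon^2).
\end{equation}
Here $\nm{\cdot}_\cP$ is the largest error over unit inputs, minimized over relabelings of the second graph. The proof passes from $\tS\preceq(1+\epsilon)S$ to the same inequality between powers. That step is not valid, and the statement needs to be changed.

\begin{proposition}\label{prop:counter}
The bound \eqref{eq:old} fails for a graph with two nodes, $L=f=1$, and a filter of order two.
\end{proposition}
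\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

A version of \eqref{eq:old} with a logarithmic loss can be obtained by applying the estimates of Aleksandrov and Peller \cite{ap} to $\log S$ and $\log\tS$. It keeps the factor $L$ and is confined to matrices, and we do not use it.

\section{Hyper-Graph Neural Networks}

A \emph{hypergraph} consists of a set $\cV$ of $n$ nodes, a family $\cE$ of subsets of $\cV$, and weights $w_e>0$. Its \emph{rank} is the largest size of a hyperedge. Writing $\osc(x;e)=\max_{i,j\in e}(x_i-x_j)$, its energy is
\begin{equation}\label{eq:energy}
Q(x)=\sum_{e\in\cE}w_e\osc(x;e)^2 .
\end{equation}
More generally, we call any squared seminorm on $\R^n$ an \emph{energy}. This class is closed under sums. It contains \eqref{eq:energy}, its degree-normalized version, and all positive semi-definite quadratic forms. The \emph{Laplacian} is the set-valued map $\cL_Q=\frac12\partial Q$. Explicitly, $p\in\cL_Q(u)$ if and only if
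\begin{equation}\label{eq:sub}
\ip pu=Q(u),\qquad \ip pv\le\sqrt{Q(u)Q(v)}\quad\forall v .
\end{equation}
We use the standard rules for subdifferentials of sums and maxima, and the basic properties of proximal maps \cite[Secs.~23 and 31]{rockafellar}.

The Laplacian of a hypergraph is in general discontinuous, so we shift with its Yosida regularization. The unregularized Laplacian is treated in Proposition~\ref{prop:explicit}.

\begin{definition}[Shift operator]
Every $x\in\R^n$ is uniquely of the form $u+p$ with $p\in\cL_Q(u)$. Namely, $u=J_Q(x)$ is the minimizer of $\nm{u-x}^2+Q(u)$. The \emph{shift operator} and the \emph{reflection} of $Q$ are
\[
S_Q(x)\coloneqq 2p,\qquad R_Q(x)\coloneqq x-S_Q(x)=u-p .
\]
\end{definition}

Up to normalization, $J_Q$ is the personalized PageRank map; see \cite{ameranis} for algorithms. The reflection is $1$-Lipschitz, and $R_Q(cx)=cR_Q(x)$ for $c\in\R$. Ordinary GSOs are a special case: every matrix $0\preceq S\prec2I$ equals $S_Q$ for
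\begin{equation}\label{eq:matrix}
Q(x)=x^\intercal S(2I-S)^{-1}x .
\end{equation}

When $S$ is nonlinear, two ways of evaluating the same polynomial can give different maps. We allow every way that uses finitely many shifts and fixed linear combinations.

\begin{definition}[Filter]
A \emph{filter} $H$ with $m$ shifts is given by a real block matrix $\Theta$ whose block $\Theta_{11}\in\R^{m\times m}$ is strictly lower triangular. It maps a tuple $x$ of node signals to the tuple $y=H(S)x$ determined by
\begin{equation}\label{eq:filter}
\begin{pmatrix}a\\y\end{pmatrix}
=\begin{pmatrix}\Theta_{11}&\Theta_{12}\\\Theta_{21}&\Theta_{22}\end{pmatrix}
\begin{pmatrix}b\\x\end{pmatrix}
\end{equation}
and $b_j=a_j-S(a_j)$ for $1\le j\le m$. With $z=1-\lambda$ and $\pi(z)=(I-z\Theta_{11})^{-1}\Theta_{12}$, its \emph{frequency response} is
\[
h(\lambda)\coloneqq\Theta_{22}+z\Theta_{21}\pi(z).
\]
The filter is \emph{reduced} if no row $\pi_j$ of $\pi$ is zero or a constant multiple of another row.
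\end{definition}

The signals $a_1,b_1,a_2,b_2,\ldots$ are computed in turn. The direct form $\sum_kh_kS^k(x)$ is an example of a reduced filter. If $S$ is a matrix, then $H(S)$ is the usual filter bank with the matrix polynomial $h$ as its response.

\begin{definition}[Gain]
A \emph{configuration} of $H$ is a solution $(x,a,b,y)$ of \eqref{eq:filter} whose entries lie in some Euclidean space. The \emph{gain} $\gamma(H)$ is the least $\gamma$ such that $\nm y\le\gamma\nm x$ for all configurations with $\nm{b_j}\le\nm{a_j}$ for every $j$.
\end{definition}

The gain does not depend on any hypergraph. Its best value can be read from
\[
\nm h_\infty\coloneqq\max\{\nm{h(\lambda)}:\lambda\in\mathbb C,\ |\lambda-1|\le1\}.
\]

\begin{proposition}\label{prop:gain}
Every filter satisfies $\gamma(H)\ge\nm h_\infty$, and every real matrix polynomial is the response of a reduced filter for which equality holds. The scalar filter $h_0x+h_1S(x)$ has gain $\max_{[0,2]}|h|$. An $f\times f$ bank of scalar filters of gain at most $1$ has gain at most $f$.
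\end{proposition}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{definition}[Network]
A \emph{network} with $L$ layers is a map $\Phi(x_0;S)=x_L$, where
\[
x_l=\sigma\bigl(H_l(S)x_{l-1}\bigr),\qquad l=1,\ldots,L .
\]
The pointwise nonlinearity $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. We write $\Gamma\coloneqq\prod_l\gamma(H_l)$.
\end{definition}

If the scalar filters are normalized one at a time, as in \eqref{eq:old}, then $\Gamma\le f^L$. If each layer is normalized as a whole, then $\Gamma\le1$.

\subsection{Spectral similarity}

\begin{definition}[Spectral similarity \cite{soma}]
Energies $Q$ and $\tQ$ on $\R^n$ are \emph{$\epsilon$-spectrally similar} if
\[
(1-\epsilon)Q(x)\le\tQ(x)\le(1+\epsilon)Q(x)\quad\forall x .
\]
Two hypergraphs on the same nodes are $\epsilon$-spectrally similar if their energies are.
\end{definition}

Similar hypergraphs may have different hyperedges, and different numbers of them. We write $S,R$ and $\tS,\tilde R$ for the operators of $Q$ and $\tQ$.

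\section{Transferability via spectral similarity}

We bound the quantity
\[
\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}\coloneqq\sup_{x\ne0}\frac{\nm{\Phi(x;S)-\Phi(x;\tS)}}{\nm x},
\]
which dominates the distance $\nm\cdot_\cP$. The factor $L$ in \eqref{eq:old} comes from following the difference of two hidden signals, to which every layer contributes. We follow their sum as well, through
\[
\nm{(x,\tx)}_t^2\coloneqq\nm{x-\tx}^2+t^2\nm{x+\tx}^2 .
\]
For a suitable $t$, a normalized filter cannot increase this norm, even though the two signals are processed on different hypergraphs. Set
\begin{equation}\label{eq:omega}
\begin{split}
\kappa(\epsilon)&\coloneqq\tfrac12\bigl((1+\epsilon)^{1/2}+(1-\epsilon)^{-1/2}\bigr),\\
\omega(\epsilon)&\coloneqq2\sqrt{\frac{\kappa(\epsilon)-1}{\kappa(\epsilon)+1}} .
\end{split}
\end{equation}
Then $\omega(\epsilon)=\sqrt\epsilon\,(1+O(\epsilon^2))$. Also $\omega(\epsilon)\le2\sqrt\epsilon$, because $\kappa(\epsilon)\le(1-\epsilon)^{-1/2}$.

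\begin{proposition}\label{prop:pair}
Let $Q,\tQ$ be $\epsilon$-spectrally similar and let $t=\omega(\epsilon)/2$. For every filter $H$ and all inputs $x,\tx$,
\begin{equation}\label{eq:pair}
\nm{(H(S)x,H(\tS)\tx)}_t\le\gamma(H)\,\nm{(x,\tx)}_t .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

The nonlinearities do not increase this norm either, which leads to our main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any network.

(i) If $S,\tS$ are the shift operators of $\epsilon$-spectrally similar energies, then
\[
\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}\le\Gamma\,\omega(\epsilon).
\]

(ii) If $S,\tS$ are $\epsilon$-spectrally similar GSOs with $S\preceq I$, then
\[
\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}\le\Gamma\,\frac{2\epsilon}{1+\sqrt{1-\epsilon^2}} .
\]
If only $S\preceq\Lambda I$ with $1\le\Lambda<2/(1+\epsilon)$, the same holds with $\epsilon$ replaced by $\epsilon_\Lambda=\epsilon/(2-\Lambda-\epsilon(\Lambda-1))$ on the right.
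\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (ii) applies to every GNN with polynomial filters and $\sigma(0)=0$. Since only the responses matter for matrices, one may take $\Gamma=\prod_l\nm{h_l}_\infty$ there. For $S\preceq I$ and first-order filters bounded by $1$ on $[0,2]$, it gives $f^L(\epsilon+O(\epsilon^3))$ in place of \eqref{eq:old}. When whole layers are normalized, both parts are independent of depth, width, filter order and the number of nodes.

Independence of depth also lets us pass to continuous time. The diffusion $\dot x\in-\cL_Q(x)$ at time $\tau$ is $\lim_k(J_{\tau Q/k})^kx$ \cite{crandall}, and $J=(I+R)/2$ is a filter of gain $1$. Hence the diffusions of two $\epsilon$-spectrally similar hypergraphs, started from $x$, stay within $\omega(\epsilon)\nm x$ of each other at all times.

Evaluating $S$ requires a convex program. One can instead pass messages with the Laplacian itself, after absorbing a small step size into the weights.

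\begin{proposition}\label{prop:explicit}
Let $Q,\tQ$ be $\epsilon$-spectrally similar and at most $\tau\nm\cdot^2$, where $\tau\le2$. Replace each evaluation $S(a)$ in $\Phi$ by an arbitrary element of $\cL_Q(a)$, and likewise for $\tQ$. On a common input $x$, the two outputs differ by at most $\Gamma\sqrt{\omega(\epsilon)^2+2\tau}\,\nm x$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Transferability of Hyper-Graph Neural Networks}

Theorem~\ref{thm:main}(i) uses nothing about \eqref{eq:energy} except that it is a squared seminorm, so one might hope that hypergraphs recover the linear rate. The next result rules this out. For a finite set $T\subset\R^d$, let $N_T(\xi)\coloneqq\max_{s,s'\in T}\ip{s-s'}\xi$.

\begin{proposition}\label{prop:embed}
Let $W,\tW$ be $\epsilon$-spectrally similar energies on $\R^d$, and let $\delta>0$. There are connected $\epsilon$-spectrally similar hypergraphs, with energies $Q,\tQ$ on some $\R^n$, and a linear isometry $\iota:\R^d\to\R^n$ such that, for all $\xi$,
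\begin{align*}
\nm{R_Q(\iota\xi)-\iota R_W(\xi)}&\le\delta\nm\xi,\\
\nm{R_{\tQ}(\iota\xi)-\iota R_{\tW}(\xi)}&\le\delta\nm\xi .
\end{align*}
If $W=N_T^2$ and $\tW=N_{\tilde T}^2$ with $|T|=|\tilde T|=3$, the hypergraphs can be taken of rank at most three.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

The hyperedges in this construction are copies of fixed shapes at many scales in a grid. Every signal is nearly affine at most of these scales, and on affine signals the hyperedges measure $W$ or $\tW$. This is why similarity holds for all signals, including those outside the range of $\iota$. Applying the construction to an example in the plane gives the exact worst case. Put
\[
\omega_2(\epsilon)\coloneqq2\,\frac{1-\sqrt{1-\epsilon}}{1+\sqrt{1-\epsilon}}=\frac\epsilon2+O(\epsilon^2).
\]

\begin{theorem}\label{thm:tight}
Fix $\epsilon$, $L$, $f$ and $r$. Over all networks with $L$ layers of $f\times f$ scalar filters of gain at most $1$, and all connected $\epsilon$-spectrally similar hypergraphs of rank at most $r$,
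\[
\sup\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}=
\begin{cases}f^L\omega_2(\epsilon),&r=2,\\ f^L\omega(\epsilon),&r\ge3.\end{cases}
\]
Moreover, for $\epsilon\le\frac12$ and $r\ge3$, the supremum of $\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}_\cP$ over these hypergraphs and all networks with $\Gamma\le1$ equals $\omega(\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

Thus no bound that is linear in $\epsilon$ and uniform in the hypergraph exists beyond rank two, even modulo permutations. The supremum ranges over all sizes and weights, and we make no claim about the best bound for a fixed $n$.

\subsection{Necessity of the gain}

For a linear filter, the operator norm is the Lipschitz constant. The corresponding quantity here is $\Lip(H)$, the supremum of the Lipschitz constants of $H(S)$ over connected hypergraphs. Let $e_H(\epsilon)$ be the supremum of $\nm{H(S)-H(\tS)}$ over connected $\epsilon$-spectrally similar hypergraphs.

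\begin{theorem}\label{thm:gain}
(i) Every filter satisfies $\nm h_\infty\le\Lip(H)\le\gamma(H)$. If $H$ is reduced, then $\Lip(H)=\gamma(H)$.

(ii) Every scalar filter with response $h(1-z)=\sum_{k=0}^Kg_kz^k$ satisfies
\[
\liminf_{\epsilon\to0}\frac{e_H(\epsilon)}{\sqrt\epsilon}\ge\Bigl(\sum_{k=1}^Kg_k^2\Bigr)^{1/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:necessity}.
\end{proof}

By (i), a reduced filter has gain at most $1$ exactly when it is $1$-Lipschitz on every connected hypergraph. This is the nonlinear form of the unit norm hypothesis of \eqref{eq:old}, and Theorem~\ref{thm:main} needs no other hypothesis on the filters.

By (ii), the rate $\sqrt\epsilon$ occurs for every nonconstant scalar response, however it is implemented. Since $\nm{h-g_0}_\infty\le(K\sum_{k\ge1}g_k^2)^{1/2}$, Theorem~\ref{thm:main} applied to $h-g_0$ gives the optimal constant for each response within a factor $\sqrt K$.

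Part (ii) also excludes any bound of the form $F(C)\sqrt\epsilon$. The response $\cos(K\arccos(1-\lambda))/(2K^2)$ is bounded by $1$ on $[0,2]$. Its derivative is at most $\frac12$ in modulus there, so it is $1$-integral Lipschitz. Yet $g_K=2^{K-2}/K^2$.

\subsection{Several representations}

The architecture of \cite{hayhoe} pools between several representations of a hypergraph, and its error bound is a sum over them. That sum can be replaced by a maximum. To include pooling, call a pair of maps $(F,\tilde F)$ a \emph{$(\gamma,\delta)$-step} if $F$ is $\gamma$-Lipschitz, $F(0)=0$, and for all $x$
\[
\nm{\tilde F(x)}\le\gamma\nm x,\qquad\nm{F(x)-\tilde F(x)}\le\gamma\delta\nm x .
\]

\begin{theorem}\label{thm:multi}
Let $(S_i,\tS_i)$ be finitely many pairs as in either part of Theorem~\ref{thm:main}, and let $\omega_*$ be the largest of the corresponding factors multiplying $\Gamma$. Suppose that each layer, before its nonlinearity, applies either a filter of gain $\gamma_l$ on one of these pairs or a $(\gamma_l,\delta_l)$-step. Set $\delta_l=0$ for the filters. Then the transferability error is at most
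\[
\Bigl(\prod_l\gamma_l\Bigr)\Bigl(\omega_*+\sqrt{1+\omega_*^2/4}\,\sum_l\delta_l\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

A pooling map shared by the two hypergraphs has $\delta_l=0$. A graph filter that is normalized only on the real spectrum can also be entered as a step, with any valid bound on its own error.

\subsection{Sparsified hypergraphs}

Every hypergraph of rank $r$ on $n$ nodes is $\epsilon$-spectrally similar to a reweighted sub-hypergraph with $O(\epsilon^{-2}n\log n\log r)$ hyperedges \cite[Theorem~1.1]{lee}, \cite{jls}. One such sparsifier serves all networks at once.

\begin{corollary}
For $0<\delta<1$, every such hypergraph has a reweighted sub-hypergraph with $O(\delta^{-4}n\log n\log r)$ hyperedges for which $\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}\le\Gamma\delta$ for every network $\Phi$.
\end{corollary}
\begin{proof}
Take $\epsilon=\delta^2/4$ and apply Theorem~\ref{thm:main}(i).
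\end{proof}

\section{Stability of Hyper-Graph Neural Networks}

Two kinds of perturbation behave differently. An additive perturbation may insert or delete hyperedges, and we bound its effect through spectral similarity. A relative perturbation only rescales existing weights, and for it the linear rate holds in every rank. For a connected hypergraph, let $\bar\lambda>0$ be the minimum of $Q$ over unit vectors orthogonal to the constants.

\begin{theorem}\label{thm:stability}
Let $Q$ be the energy of a connected hypergraph, and let $Q'$ be a hypergraph energy with $|Q'-Q|\le\delta_A\nm\cdot^2$, where $0\le\delta_A<\bar\lambda$. Obtain $\tQ$ from $Q'$ by multiplying each weight by a factor in $[1-\delta_R,1+\delta_R]$, where $0\le\delta_R<1$. Then every network satisfies
\[
\nm{\Phi(\cdot;S)-\Phi(\cdot;\tS)}\le\Gamma\bigl(\omega_2(\delta_R)+\omega(\delta_A/\bar\lambda)\bigr).
\]
\end{theorem}
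\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\appendix

\subsection{A second-order counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\sigma$ be the identity, let $h(\lambda)=(3\lambda^2-10\lambda+9)/2$, and let $\tS=S+\epsilon\Delta$, where
\[
S=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
\Delta=\frac{\sqrt2}3\begin{pmatrix}2&1\\1&-4\end{pmatrix}.
\]
The eigenvalues of $S^{-1/2}\Delta S^{-1/2}$ are $\pm1$, so the pair is $\epsilon$-spectrally similar. Since $\Delta_{11}>0>\Delta_{22}$, both spectra lie in $[1,2]$ for small $\epsilon$.

On $[1,2]$ we have $\frac13\le h\le h(1)=1$. A difference quotient of $h$ equals $h'$ at the midpoint $\mu$, and $\mu h'(\mu)=3\mu^2-5\mu\in[-2,2]$. Thus $C=2$. However,
\[
h(\tS)-h(S)=-\epsilon\,\frac{\sqrt2}3\begin{pmatrix}4&1/2\\1/2&4\end{pmatrix}+\frac32\epsilon^2\Delta^2
\]
has norm $3\epsilon/\sqrt2+O(\epsilon^2)$, and $3/\sqrt2>2$.

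Now conjugate both matrices by a rotation through $\pi/6$. The graphs become connected, and $h(S)$ has unequal diagonal entries. Exchanging the two nodes therefore gives an error bounded away from zero as $\epsilon\to0$, so the identity labeling is the optimal one.
\end{proof}

\subsection{Gain of a filter}\label{app:gain}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Identify $\mathbb C$ with $\R^2$. For $|z|\le1$ and a complex vector $x$, the tuple
\begin{equation}\label{eq:complex}
\bigl(x,\ \pi(z)x,\ z\pi(z)x,\ h(1-z)x\bigr)
\end{equation}
is a configuration with $|b_j|\le|a_j|$. Hence $\gamma(H)\ge\nm h_\infty$.

For the converse, scale so that $\nm h_\infty=1$. We use the discrete bounded real lemma \cite{vaidyanathan}: a real rational matrix that is analytic and of norm at most $1$ on the closed unit disc has a real minimal realization $\Theta_{22}+z\Theta_{21}(I-z\Theta_{11})^{-1}\Theta_{12}$ with $\nm\Theta\le1$. Apply it to $h(1-z)$. Minimality and polynomiality make $\Theta_{11}$ nilpotent, so an orthogonal change of basis makes it strictly lower triangular. Controllability makes the rows of $\pi$ linearly independent, so the filter is reduced. Every configuration satisfies $\nm a^2+\nm y^2\le\nm b^2+\nm x^2$, so $\gamma(H)\le1$.

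The first-order filter has $a_1=x$ and $y=(h_0+h_1)x-h_1b_1$. Its gain is at most $|h_0+h_1|+|h_1|=\max\{|h(0)|,|h(2)|\}$, and the lower bound above gives equality. In a bank, each of the $f$ outputs has norm at most the sum of the norms of the $f$ inputs, hence at most $\sqrt f\,\nm x$.
\end{proof}

\subsection{Transferability of filters}\label{app:pair}

For $\kappa\ge1$, call $(Q,\tQ)$ \emph{$\kappa$-compatible} if
\[
\ip pv+\ip qu\le\kappa\bigl(Q(u)+\tQ(v)\bigr)
\]
whenever $p\in\cL_Q(u)$ and $q\in\cL_{\tQ}(v)$. This property persists when $\kappa$ is increased.

\begin{lemma}\label{lem:compat}
Suppose that $Q=\sum_iQ_i$ and $\tQ=\sum_i\tQ_i$ are finite sums of energies with $\alpha_i^2Q_i\le\tQ_i\le\beta_i^2Q_i$ and $0<\alpha_i\le\beta_i$. Then the pair is $\kappa$-compatible for $\kappa=\max_i(\alpha_i^{-1}+\beta_i)/2$.
\end{lemma}
\begin{proof}
Write $p=\sum p_i$ and $q=\sum q_i$ with $p_i\in\cL_{Q_i}(u)$ and $q_i\in\cL_{\tQ_i}(v)$. By \eqref{eq:sub},
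\begin{align*}
\ip{p_i}v+\ip{q_i}u&\le\sqrt{Q_i(u)Q_i(v)}+\sqrt{\tQ_i(u)\tQ_i(v)}\\
&\le(\alpha_i^{-1}+\beta_i)\sqrt{Q_i(u)\tQ_i(v)}\\
&\le\kappa\bigl(Q_i(u)+\tQ_i(v)\bigr).
\end{align*}
Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:pair}
If $(Q,\tQ)$ is $\kappa$-compatible, then \eqref{eq:pair} holds with $t^2=(\kappa-1)/(\kappa+1)$.
\end{lemma}
\begin{proof}
Let $\ip\cdot\cdot_t$ be the bilinear form of $\nm\cdot_t^2$. For $p\in\cL_Q(u)$ and $q\in\cL_{\tQ}(v)$, put $\Sigma=Q(u)+\tQ(v)$. Then
\begin{align}
\ip{(u,v)}{(p,q)}_t&=(1+t^2)\Sigma-(1-t^2)\bigl(\ip pv+\ip qu\bigr)\notag\\
&\ge\bigl((\kappa+1)t^2-(\kappa-1)\bigr)\Sigma\label{eq:key}
\end{align}
for every $t\in[0,1]$. For our $t$ the right side is zero, so
\[
\nm{(u-p,v-q)}_t\le\nm{(u+p,v+q)}_t .
\]
In other words, $\nm{(Ra,\tilde R\tilde a)}_t\le\nm{(a,\tilde a)}_t$ for all $a,\tilde a$.

Run $H$ on $x$ with $S$ and on $\tx$ with $\tS$. Combine each pair of corresponding signals by the linear map $(c,\tilde c)\mapsto(c-\tilde c,\,t(c+\tilde c))\in\R^{2n}$. The result is a configuration, and we have just shown that it satisfies $\nm{b_j}\le\nm{a_j}$. The definition of the gain gives \eqref{eq:pair}.
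\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Lemma~\ref{lem:compat} with one summand gives $\kappa=\kappa(\epsilon)$. Apply Lemma~\ref{lem:pair}.
\end{proof}

We record a second use of Lemma~\ref{lem:compat}. If $\tQ_i=\mu_iQ_i$ with $\mu_i>0$, we may take $\alpha_i=\beta_i=\sqrt{\mu_i}$, and then
\begin{equation}\label{eq:reweight}
\kappa=\max_i\frac{1+\mu_i}{2\sqrt{\mu_i}},\qquad t=\max_i\frac{|1-\sqrt{\mu_i}|}{1+\sqrt{\mu_i}} .
\end{equation}
If all $\mu_i\in[1-\epsilon,1+\epsilon]$, then $2t\le\omega_2(\epsilon)$.

Quadratic forms with matrices $\mu_-G\preceq\tilde G\preceq\mu_+G$, where $\mu_->0$, always split in this way with $\mu_i\in[\mu_-,\mu_+]$. Indeed, take an orthonormal eigenbasis $v_i$ of $G^{-1/2}\tilde GG^{-1/2}$ on the common range, with eigenvalues $\mu_i$, and set $Q_i(x)=\ip{G^{1/2}v_i}x^2$.

\subsection{Transferability and stability of networks}\label{app:main}

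\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le t\le1$,
\[
\nm{(x,\tx)}_t^2=(1-t^2)\nm{x-\tx}^2+2t^2\bigl(\nm x^2+\nm\tx^2\bigr).
\]
Applying $\sigma$ to both signals increases none of these terms. Therefore, whenever \eqref{eq:pair} holds,
\begin{equation}\label{eq:chain}
\nm{x_L-\tx_L}\le\nm{(x_L,\tx_L)}_t\le\Gamma\nm{(x_0,x_0)}_t=2t\,\Gamma\nm{x_0}.
\end{equation}
With Proposition~\ref{prop:pair}, this proves (i).

For (ii), let $\psi(\lambda)=\lambda/(2-\lambda)$. By \eqref{eq:matrix}, the two energies have matrices $\psi(S)$ and $\psi(\tS)$. Since $\psi(S)=2(2I-S)^{-1}-I$ and inversion reverses the order of positive definite matrices,
\[
\psi((1-\epsilon)S)\preceq\psi(\tS)\preceq\psi((1+\epsilon)S).
\]
For $0<\lambda\le\Lambda$, the ratio $\mu=\psi((1\pm\epsilon)\lambda)/\psi(\lambda)$ satisfies
\[
\frac{|\mu-1|}{\mu+1}=\frac\epsilon{2-\lambda\mp\epsilon(\lambda-1)}\le\epsilon_\Lambda<1 .
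\]
Hence
\[
\frac{1-\epsilon_\Lambda}{1+\epsilon_\Lambda}\,\psi(S)\preceq\psi(\tS)\preceq\frac{1+\epsilon_\Lambda}{1-\epsilon_\Lambda}\,\psi(S).
\]
By \eqref{eq:reweight}, the pair is $\kappa$-compatible with $\kappa=(1-\epsilon_\Lambda^2)^{-1/2}$. Thus \eqref{eq:chain} holds with $t=\epsilon_\Lambda/(1+\sqrt{1-\epsilon_\Lambda^2})$. Finally, $\epsilon_\Lambda=\epsilon$ when $\Lambda=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $\kappa=\kappa(\epsilon)$ and $t^2=(\kappa-1+\tau)/(\kappa+1)\le1$. For $p\in\cL_Q(u)$ and $q\in\cL_{\tQ}(v)$, inequality \eqref{eq:key} gives $\ip{(u,v)}{(p,q)}_t\ge\tau\Sigma$. Testing \eqref{eq:sub} on $p$ itself gives $\nm p^2\le\tau Q(u)$, and likewise for $q$. So $\nm{(p,q)}_t^2\le2\tau\Sigma$, and
\[
\nm{(u-p,v-q)}_t\le\nm{(u,v)}_t .
\]
The last paragraph of the proof of Lemma~\ref{lem:pair} and \eqref{eq:chain} now apply unchanged. It remains to note that $4t^2\le\omega(\epsilon)^2+2\tau$.
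\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Using the largest $\kappa$, we have \eqref{eq:pair} for all the pairs with $t=\omega_*/2$. For a step, split $(F(x),\tilde F(\tx))$ as $(F(x),F(\tx))+(0,\tilde F(\tx)-F(\tx))$. The identity that opens the proof of Theorem~\ref{thm:main} bounds the first summand, and so
\[
\nm{(F(x),\tilde F(\tx))}_t\le\gamma\nm{(x,\tx)}_t+\sqrt{1+t^2}\,\gamma\delta\nm\tx .
\]
Since $\nm{\tx_l}\le\gamma_1\cdots\gamma_l\nm{x_0}$, the claim follows by induction on $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Both $Q$ and $Q'$ are unchanged when a constant is added to the signal. Hence $|Q'-Q|\le(\delta_A/\bar\lambda)Q$, and Theorem~\ref{thm:main}(i) applies to $(Q,Q')$. For $(Q',\tQ)$, use \eqref{eq:reweight} with one summand per hyperedge, and then \eqref{eq:chain}. Add the two errors.
\end{proof}

\subsection{Embedding energies into hypergraphs}\label{app:embed}

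\begin{proof}[Proof of Proposition~\ref{prop:embed}]
\emph{Step 1: reduction to integer shapes.} The reflection depends continuously on the energy. Indeed, let $|W-W'|\le\eta\nm\cdot^2$, and let $\xi=u+p=u'+p'$ be the decompositions for $W$ and $W'$. Then $\nm u,\nm{u'}\le\nm\xi$, and adding the two subgradient inequalities gives
\begin{align*}
2\nm{u-u'}^2&=2\ip{p-p'}{u'-u}\\
&\le(W-W')(u')-(W-W')(u)\le2\eta\nm\xi^2 .
\end{align*}
We may therefore replace $W,\tW$ by energies that are sufficiently close to them on the unit sphere.

First pass to $W+\eta\nm\cdot^2$ and $(1-\eta)\tW+\eta W+\eta\nm\cdot^2$. These are positive on the sphere and $(1-\eta)\epsilon$-spectrally similar. Note that $\nm\cdot^2=\sum_lN_{\{0,e_l\}}^2$.

A seminorm $N$ is the support function of the symmetric compact set $\partial N(0)$. So $N_T\to N$ uniformly on the sphere when finite rational sets $T$ approach $\frac12\partial N(0)$ in Hausdorff distance. For a seminorm given by three points, we instead move those three points to nearby rational ones. After clearing denominators, we may assume that
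\[
W=\sum_ic_iN_{T_i}^2,\qquad c_i>0,\quad T_i\subset\Z^d,
\]
that $\tW$ has the same form, and that they are $\epsilon'$-spectrally similar with $\epsilon'<\epsilon$. In the three-point case all the sets have at most three elements. Below, $c$ denotes constants that depend only on these data.

\emph{Step 2: the hypergraphs.} Let $k$ be large and $M=4^k$. The nodes form the torus $\cV=(M^{-1}\Z/4\Z)^d$, represented in $[-2,2)^d$. The variable $\rho$ ranges over the $k$ scales $2^{-k-1},\ldots,2^{-2k}$. Put $\varphi(v)=\frac12\max\{1-\nm v^2,0\}$ and
\begin{align*}
E(x)&=M^2\sum_{v\in\cV}\sum_{l=1}^d\bigl(x(v+e_l/M)-x(v)\bigr)^2,\\
Q(x)&=\frac{E(x)}{\sqrt k}+\frac1k\sum_{\rho,i,v}\frac{c_i\varphi(v)}{\rho^2}\osc(x;v+\rho T_i)^2 .
\end{align*}
Define $\tQ$ from $\tW$ in the same way. These are energies of hypergraphs of the required rank, and the term $E$ makes the hypergraphs connected.

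\emph{Step 3: similarity.} Let $\nabla_\rho x(v)\in\R^d$ have entries $(x(v+\rho e_l)-x(v))/\rho$. For $s\in T_i$, let
\[
D_{\rho,s}x(v)=\frac{x(v+\rho s)-x(v)}\rho-\ip s{\nabla_\rho x(v)} .
\]
The characters of $\cV$ are $v\mapsto e^{\mathrm i\ip\zeta v}$ with $\zeta\in\frac\pi2\Z^d\cap[-\pi M,\pi M)^d$. On such a character, $D_{\rho,s}$ acts as multiplication by
\[
\rho^{-1}\Bigl(e^{\mathrm i\rho\ip\zeta s}-1-\sum_ls_l(e^{\mathrm i\rho\zeta_l}-1)\Bigr).
\]
The first-order terms cancel, so this has modulus at most $c\min\{\rho\nm\zeta^2,\rho^{-1}\}$. The squares of these bounds, summed over all dyadic $\rho$, form two geometric series with total at most $c\nm\zeta^2$. The multiplier of the form $E$ is $M^2\sum_l|e^{\mathrm i\zeta_l/M}-1|^2\ge4\nm\zeta^2/\pi^2$. By Parseval's identity,
\begin{equation}\label{eq:flat}
\sum_\rho\nm{D_{\rho,s}x}^2\le cE(x),
\end{equation}
with $c$ independent of the number $k$ of scales.

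Compare $Q$ with
\[
Q_0(x)=\frac{E(x)}{\sqrt k}+\frac1k\sum_{\rho,v}\varphi(v)\,W(\nabla_\rho x(v)).
\]
For each $\rho,i,v$ we have
\[
\Bigl|\frac{\osc(x;v+\rho T_i)}\rho-N_{T_i}(\nabla_\rho x(v))\Bigr|\le2\max_{s\in T_i}|D_{\rho,s}x(v)| .
\]
The triangle inequality in $\ell_2$ and \eqref{eq:flat} give, for every $x$,
\[
\bigl(\sqrt{Q(x)}-\sqrt{Q_0(x)}\bigr)^2\le\frac ck\,E(x)\le\frac c{\sqrt k}\,Q_0(x).
\]
The same holds for $\tQ$ and the analogous $\tQ_0$. Comparing term by term, $Q_0$ and $\tQ_0$ are $\epsilon'$-spectrally similar. Hence $Q$ and $\tQ$ are $\epsilon$-spectrally similar for large $k$.

\emph{Step 4: the action on linear signals.} Let $(\iota_0\xi)(v)=\ip\xi v$ for $\nm v<1$, and $0$ otherwise. The grid ball is invariant under permutations and sign changes of the coordinates. Therefore $\nm{\iota_0\xi}^2=\theta_kM^d\nm\xi^2$, where $\theta_k\to\int_{\nm v<1}v_1^2\,dv>0$. Let $\iota=(\theta_kM^d)^{-1/2}\iota_0$.

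Fix a unit vector $\xi=u+p$ with $p\in\cL_W(u)$. By the rules for sums and maxima,
\[
p=\sum_ic_iN_{T_i}(u)\,\mathbb E(s_i-s_i'),
\]
where $(s_i,s_i')$ is a random pair from $T_i$ with $\ip{s_i-s_i'}u=N_{T_i}(u)$.

For $0<\eta<\frac14$, choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $\nm v\le1+\eta$ and $0$ for $\nm v\ge1+2\eta$. Put $U(v)=\chi(v)\ip uv$. For large $k$, the signal $U$ is linear on every hyperedge $v+\rho T_i$ with $\varphi(v)>0$. Its oscillation there is $\rho N_{T_i}(u)$, attained at $v+\rho s_i$ and $v+\rho s_i'$. Summing the resulting subgradients shows that $\cL_Q(U)$ contains $P=P_1+P_2$, where $P_1=\nabla E(U)/(2\sqrt k)$ and
\[
P_2(v)=\frac1k\sum_{\rho,i}c_iN_{T_i}(u)\,\mathbb E\,\frac{\varphi(v-\rho s_i)-\varphi(v-\rho s_i')}\rho .
\]

The entries of $\nabla E(U)$ are sums of second difference quotients of a smooth function. Thus $|P_1(v)|\le c_\eta/\sqrt k$, where $c_\eta$ may also depend on $\eta$. Since $\varphi$ is Lipschitz, $|P_2(v)|\le c$ everywhere, and $P_2(v)=0$ for $\nm v\ge1+c2^{-k}$. For $\nm v\le1-c2^{-k}$, the quotient in $P_2$ equals
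\[
\ip{s_i-s_i'}v-\tfrac\rho2\bigl(\nm{s_i}^2-\nm{s_i'}^2\bigr),
\]
so $|P_2(v)-\ip pv|\le c2^{-k}$ there. The shell between these two regions contains at most $c2^{-k}M^d$ nodes. Also, $U-\iota_0u$ is bounded and supported where $1\le\nm v\le1+2\eta$. For large $k$, uniformly in $\xi$,
\[
\nm{U-\iota_0u}^2\le c\eta M^d,\qquad\nm{P-\iota_0p}^2\le\frac{c_\eta}kM^d .
\]
Finally, $R_Q(U+P)=U-P$ and $R_Q$ is $1$-Lipschitz. Hence
\[
\nm{R_Q(\iota_0\xi)-\iota_0R_W(\xi)}\le2\nm{U-\iota_0u}+2\nm{P-\iota_0p}.
\]
Divide by $(\theta_kM^d)^{1/2}$, choose $\eta$ small, and then choose $k$ large. The same argument applies to $\tQ$ with the same $\iota$.
\end{proof}

Since reflections are $1$-Lipschitz, induction over the shifts of a filter $H$ now gives
\begin{equation}\label{eq:transfer}
\nm{H(S_Q)\iota x-\iota H(S_W)x}\le c_H\,\delta\nm x,
\end{equation}
and likewise for $\tQ,\tW$, where $c_H$ depends only on $H$. So $\Lip(H)$ and $e_H(\epsilon)$ are unchanged if their suprema are taken over all energies.

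\subsection{The exact worst case}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For $r\ge3$ the upper bounds follow from Theorem~\ref{thm:main}(i). For $r=2$ the energies are quadratic, so the upper bound follows from \eqref{eq:reweight} and \eqref{eq:chain}.

For the lower bounds, let $\sigma$ be the identity. Let every filter in the first layer be $R$, and every later filter the identity. On the input whose $f$ features all equal $x/\sqrt f$, the error is $f^L\nm{Rx-\tilde Rx}$. So it suffices to treat the filter $R$. Put $\alpha=\sqrt{1-\epsilon}$ and $\beta=\sqrt{1+\epsilon}$.

\emph{Rank two.} Take a single edge, with weight $1/(2\alpha)$ in one graph and $\alpha/2$ in the other. The two reflections multiply the signal $(1,-1)$ by $\mp(1-\alpha)/(1+\alpha)$. The error is $\omega_2(\epsilon)$.

\emph{Rank three.} Since $\beta/\alpha>1$, there is a basis $u,v$ of $\R^2$ with
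\[
\nm u^2=\beta,\qquad\nm v^2=1/\alpha,\qquad\ip uv=1 .
\]
Let $\phi(X,Y)=\max\{|X|,|Y|,|X+Y|\}$, the oscillation of the three numbers $0,X,-Y$. For $\xi=Xu+Yv$, define
\[
W(\xi)=\phi(X,Y/\alpha)^2,\qquad\tW(\xi)=\phi(\beta X,Y)^2 .
\]
Both have the form $N_T^2$ with $|T|=3$. On each quadrant $\phi$ is either $|X|+|Y|$ or $\max\{|X|,|Y|\}$, so it is nondecreasing there in $|X|$ and $|Y|$. Thus
\[
\phi(\alpha X,Y)\le\phi(\beta X,Y)\le\phi(\beta X,\beta Y/\alpha),
\]
which says that $\alpha^2W\le\tW\le\beta^2W$.

We have $W(u)=1=\ip vu$ and $\ip v\xi=X+Y/\alpha\le\sqrt{W(\xi)}$. By \eqref{eq:sub}, $v\in\cL_W(u)$. Likewise $\tW(v)=1$ and $\ip u\xi=\beta X+Y\le\sqrt{\tW(\xi)}$, so $u\in\cL_{\tW}(v)$. The two reflections therefore send $u+v$ to $u-v$ and to $v-u$. The relative error is
\[
\frac{2\nm{u-v}}{\nm{u+v}}=2\sqrt{\frac{\beta+1/\alpha-2}{\beta+1/\alpha+2}}=\omega(\epsilon).
\]
Proposition~\ref{prop:embed} gives hypergraphs of rank at most three whose error is arbitrarily close to this value.

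\emph{Permutations.} We first note that, for $0<\tau\le1$, the map $I-J_{\tau Q}$ is a limit of filters in $S_Q$ of gain at most $1$, uniformly over $Q$ and unit inputs. Start from $a=x$, iterate
\[
a\leftarrow\tau x+(1-\tau)(a-R_Qa)/2,
\]
and output $(a-R_Qa)/2$. By induction, any configuration with $\nm{b_j}\le\nm{a_j}$ has $\nm{a_j}\le\nm x$, so the gain is at most $1$. The iteration contracts by the factor $1-\tau$. At its fixed point $a=u+p$, with $p\in\cL_Q(u)$, we have $x=u/\tau+p$ and $p\in\cL_{\tau Q}(u/\tau)$. So the limiting output $p$ is $x-J_{\tau Q}x$.

Take hypergraphs $Q,\tQ$ as above on $n$ nodes, and a unit $x$ with $\nm{Rx-\tilde Rx}>\omega(\epsilon)-\delta$. Give each node $i$ a twin $i'$, and put
\[
Q^M(y,y')=2Q(y)+\sum_{i=1}^nM^i(y_i-y_i')^2 .
\]
Define $\tQ^M$ in the same way. These hypergraphs are connected, $\epsilon$-spectrally similar and of rank at most three. Use one layer with $n+1$ parallel channels. Channel $0$ applies $R$. Channel $i$ approximates $I-J_{\tau_i(\cdot)}$ within $0.01$, where $\tau_i=M^{1/2-i}$. The gain of the layer is at most $1$. Fix a relabeling of $\tQ^M$ and let $M\to\infty$.

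Suppose the relabeling preserves every set $\{i,i'\}$. The penalties force twins to agree in the limit. So the two proximal maps send $(x,x)$ to points tending to $(J_Qx,J_Qx)$ and $(J_{\tQ}x,J_{\tQ}x)$, and channel $0$ eventually has error above $\omega(\epsilon)-\delta$.

Otherwise, let $i$ be the largest index whose pair is moved. After multiplication by $\tau_i$, the weights of the twin edges with index at least $i$ tend to infinity, and all other weights tend to zero. The two maps $I-J$ therefore converge to orthogonal projections. Their difference is $dd^\intercal-d'd'^\intercal$, where $d,d'$ are the normalized difference vectors of two distinct pairs of nodes. Since $|\ip d{d'}|\le\frac12$, this difference has norm at least $\sqrt3/2$. For $\epsilon\le\frac12$ we have $\omega(\epsilon)<\frac34$, so channel $i$ eventually has error above $\omega(\epsilon)$.

There are finitely many relabelings, so one value of $M$ serves for all of them.
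\end{proof}

\subsection{Necessity of the gain}\label{app:necessity}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Lemma~\ref{lem:pair} with $\tQ=Q$ and $\kappa=1$ gives $\Lip(H)\le\gamma(H)$. For the lower bounds we may use arbitrary energies, by \eqref{eq:transfer}. We may also assume $m\ge1$.

Call a configuration \emph{coherent} if $(a_j,b_j)=c\,(a_k,b_k)$ whenever $\pi_j=c\,\pi_k$ with $c\in\R$. Every configuration of a reduced filter is coherent. Let $\cJ$ contain one index from each class of proportional nonzero rows $\pi_j$.

\emph{A base configuration.} Choose distinct $z_1,\ldots,z_m\in(-1,1)$ with $z_1=0$. Put $c_1=1$ and $c_\ell=\eta>0$ for $\ell>1$. Index coordinates by pairs $(i,\ell)$, where $i$ is an input feature. Let feature $i$ of $x$ equal $c_\ell$ at $(i,\ell)$ and $0$ at the other coordinates. Define
\[
a_j(i,\ell)=c_\ell\,\pi_{ji}(z_\ell),\qquad b_j(i,\ell)=z_\ell\,a_j(i,\ell),
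\]
and let $y$ be given by \eqref{eq:filter}. This is a coherent configuration. The rows $\pi_j$ have degree below $m$, so the $a_j$ with $j\in\cJ$ are nonzero and pairwise non-parallel.

Put $u_j=(a_j+b_j)/2$, $p_j=(a_j-b_j)/2$ and $q_j=\ip{u_j}{p_j}$. Then $p_j=Gu_j$, where $G\succ0$ is diagonal with entries $(1-z_\ell)/(1+z_\ell)$. Hence $q_j>0$ for $j\in\cJ$, and the strict Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:strict}
|\ip{p_k}{u_j}|<\sqrt{q_jq_k}\qquad(j\ne k\text{ in }\cJ).
\end{equation}

\emph{Interpolation.} Let $\vartheta\in\{0,1\}$. Let $(x',a',b',y')$ be a coherent configuration in a second space, such that for all $j$
\begin{equation}\label{eq:budget}
\nm{b_j'}^2-\nm{a_j'}^2\le\vartheta\bigl(\nm{a_j}^2-\nm{b_j}^2\bigr).
\end{equation}
Define $u_j',p_j'$ from it as before. Then \eqref{eq:budget} reads $\ip{u_j'}{p_j'}\ge-\vartheta q_j$. For small $s\ge0$, work in the direct sum of the two spaces and put
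\begin{gather*}
u_j^s=(u_j,su_j'),\quad p_j^s=(p_j,sp_j'),\quad q_j^s=\ip{u_j^s}{p_j^s},\\
N_s(\xi)=\max_{j\in\cJ}|\ip{p_j^s}\xi|\big/\sqrt{q_j^s},
\end{gather*}
with $N_s=0$ if $\cJ$ is empty. With $\mu=\sqrt{1-\vartheta s^2}$, we have $q_j^s\ge\mu^2q_j$.

Let $j\in\cJ$. By \eqref{eq:strict} and continuity, for all small $s$ the maxima defining $N_0$ and $N_s$ at $u_j^0$ and $u_j^s$ are attained at the index $j$. Therefore
\begin{align*}
N_0(u_j^0)&=\sqrt{q_j},&\mu N_s(u_j^0)&=\mu q_j/\sqrt{q_j^s}\le\sqrt{q_j},\\
N_s(u_j^s)&=\sqrt{q_j^s},&\mu N_0(u_j^s)&=\mu\sqrt{q_j}\le\sqrt{q_j^s}.
\end{align*}
Define
\[
W=\max\{N_0,\mu N_s\}^2,\qquad\tW=\max\{N_s,\mu N_0\}^2 .
\]
Then $\mu^2W\le\tW\le\mu^{-2}W$. By \eqref{eq:sub}, $p_j^0\in\cL_W(u_j^0)$ and $p_j^s\in\cL_{\tW}(u_j^s)$. That is,
\[
R_W(a_j,0)=(b_j,0),\qquad R_{\tW}(a_j,sa_j')=(b_j,sb_j').
\]
Coherence and homogeneity extend these identities from $\cJ$ to all $j$. It follows that
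\begin{equation}\label{eq:runs}
H(S_W)(x,0)=(y,0),\quad H(S_{\tW})(x,sx')=(y,sy').
\end{equation}

\emph{Proof of (i).} Take $\vartheta=0$, so that $W=\tW$. By \eqref{eq:runs}, $\nm{y'}\le\Lip(H)\nm{x'}$ for every coherent configuration with $\nm{b_j'}\le\nm{a_j'}$. For reduced $H$ this gives $\gamma(H)\le\Lip(H)$. The configurations \eqref{eq:complex} are coherent for every $H$, which gives $\nm h_\infty\le\Lip(H)$.

\emph{Proof of (ii).} Take $\vartheta=1$. Let the second space consist of the real polynomials of degree at most $m$, with the Euclidean norm of their coefficients. Set
\[
x'=0,\quad a_j'=\pi_j-\pi_j(0),\quad b_j'=z\pi_j,\quad y'=\sum_{k\ge1}g_kz^k .
\]
This is the difference between the polynomial solution $(1,\pi,z\pi,h(1-z))$ of \eqref{eq:filter} and its value at $z=0$, so it is a coherent configuration. It satisfies \eqref{eq:budget} because
\[
\nm{b_j'}^2-\nm{a_j'}^2=\pi_j(0)^2\le\sum_\ell c_\ell^2(1-z_\ell^2)\pi_j(z_\ell)^2 .
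\]
For small $\epsilon$, choose $s^2=\epsilon/(1+\epsilon)$. Then $\mu^{-2}=1+\epsilon$, so $W$ and $\tW$ are $\epsilon$-spectrally similar. The two inputs in \eqref{eq:runs} coincide, and hence $e_H(\epsilon)\ge s\nm{y'}/\nm x$. Since $\nm x^2=1+(m-1)\eta^2$, the result follows on letting $\epsilon\to0$ and then $\eta\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ap} A.~B. Aleksandrov and V.~V. Peller, ``Estimates of operator moduli of continuity,'' \emph{J. Funct. Anal.}, vol.~261, 2011. arXiv:1104.3553.

\bibitem{ameranis} K.~Ameranis, A.~Chen, A.~DePavia, L.~Orecchia, and E.~Tani, ``Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians,'' arXiv:2307.11042, 2023.

\bibitem{attouch} H.~Attouch and R.~J.-B. Wets, ``Quantitative stability of variational systems II: A framework for nonlinear conditioning,'' \emph{SIAM J. Optim.}, vol.~3, 1993.

\bibitem{crandall} M.~G. Crandall and T.~M. Liggett, ``Generation of semi-groups of nonlinear transformations on general Banach spaces,'' \emph{Amer. J. Math.}, vol.~93, 1971.

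\bibitem{dorronsoro} J.~R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~95, 1985.

\bibitem{fazlyab} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas, ``Efficient and accurate estimation of Lipschitz constants for deep neural networks,'' in \emph{NeurIPS}, 2019.

\bibitem{feng} Y.~Feng, H.~You, Z.~Zhang, R.~Ji, and Y.~Gao, ``Hypergraph neural networks,'' in \emph{AAAI}, 2019.

\bibitem{fettweis} A.~Fettweis, ``Wave digital filters: Theory and practice,'' \emph{Proc. IEEE}, vol.~74, 1986.

\bibitem{gama} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{hayhoe} M.~Hayhoe, H.~Riess, V.~M. Preciado, and A.~Ribeiro, ``Stable and transferable hyper-graph neural networks,'' arXiv:2211.06513, 2022.

\bibitem{jls} A.~Jambulapati, Y.~P. Liu, and A.~Sidford, ``Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification,'' in \emph{STOC}, 2023.

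\bibitem{krishnagopal} S.~Krishnagopal, ``Spectral graph sparsification preserves representation geometry in graph neural networks,'' arXiv:2605.01136, 2026.

\bibitem{lee} J.~R. Lee, ``Spectral hypergraph sparsification via chaining,'' in \emph{STOC}, 2023. arXiv:2209.04539.

\bibitem{levie} R.~Levie, W.~Huang, L.~Bucci, M.~Bronstein, and G.~Kutyniok, ``Transferability of spectral graph convolutional neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{louis} A.~Louis, ``Hypergraph Markov operators, eigenvalues and approximation algorithms,'' in \emph{STOC}, 2015.

\bibitem{maskey} S.~Maskey, R.~Levie, and G.~Kutyniok, ``Transferability of graph neural networks: An extended graphon approach,'' arXiv:2109.10096, 2021.

\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{ruiz} L.~Ruiz, L.~F.~O. Chamon, and A.~Ribeiro, ``Graphon neural networks and the transferability of graph neural networks,'' in \emph{NeurIPS}, 2020.

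\bibitem{soma} T.~Soma and Y.~Yoshida, ``Spectral sparsification of hypergraphs,'' in \emph{SODA}, 2019.

\bibitem{takai} Y.~Takai, A.~Miyauchi, M.~Ikeda, and Y.~Yoshida, ``Hypergraph clustering based on PageRank,'' in \emph{KDD}, 2020.

\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.

\bibitem{vaidyanathan} P.~P. Vaidyanathan, ``The discrete-time bounded-real lemma in digital filtering,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.

\bibitem{yadati} N.~Yadati, M.~Nimishakavi, P.~Yadav, V.~Nitin, A.~Louis, and P.~Talukdar, ``HyperGCN: A new method for training graph convolutional networks on hypergraphs,'' in \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
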